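# A Short Convergence Proof of ADMM for Ratio-Type Nonconvex and Nonsmooth Minimization in Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Huang proposed an alternating direction method of multipliers (ADMM) for least squares regularized by the scale-invariant $\ell_{1/2}/\ell_2$ ratio. Their main theorem says that a bounded trajectory has finite length and converges to a stationary solution. We give a short proof of this theorem under a weaker condition on the penalty parameter. In a suitable norm, an ADMM iteration is a proximal point step for the objective, after which the proximal center moves at least halfway to the new point. Descent then takes one line, and the only external result needed is Łojasiewicz's inequality for real analytic functions. We also obtain the linear rate for all regularization parameters below a threshold that is independent of the trajectory.

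**Key words.** compressed sensing, nonconvex optimization, ADMM, Łojasiewicz inequality

## 1. Introduction

Compressed sensing seeks a sparse vector that explains measurements $b\in\mathbb R^m$ taken with a matrix $A\in\mathbb R^{m\times n}$. The direct formulation
$$
\min_{x\in\mathbb R^n}\ \zeta\|x\|_0+\tfrac12\|Ax-b\|_2^2,\qquad \zeta>0,
$$
is computationally hard, so the number $\|x\|_0$ of nonzero entries is usually replaced by a surrogate. The classical choice is the $\ell_1$ norm [6]. The $\ell_p$ quasi-norms with $p<1$ suppress small entries more strongly, while the ratio $\ell_1/\ell_2$ shares the scale invariance of $\|x\|_0$ [10, 11]. Yu and Huang [13] combined these features in the model
$$
\min_{x\in\mathbb R^n}\ \mathcal H(x):=\zeta R(x)+g(x),\qquad R(x):=\frac{\sum_i|x_i|^{1/2}}{\|x\|_2^{1/2}},\qquad g(x):=\tfrac12\|Ax-b\|_2^2, \tag{1.1}
$$
where $R(0):=1$. They later studied more general ratios [14].

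The main convergence result for (1.1), [13, Theorem 5.11], concerns the ADMM iteration (4.2) below. Write $L=\lambda_{\max}(A^\top A)$. Suppose that $A^\top b\ne0$, that the iterates $x^k$ are bounded, and that the penalty parameter $\rho>0$ satisfies
$$
\lambda_{\min}(A^\top A)>\frac{L^3+2\rho L^2-\rho^3}{\rho^2}. \tag{1.2}
$$
The theorem asserts that the primal–dual trajectory has finite length and converges to a stationary solution.

The proof in [13] uses the augmented Lagrangian and a second merit function, with a descent estimate and a subgradient estimate for each. It then invokes the nonsmooth Kurdyka–Łojasiewicz (KŁ) inequality for subanalytic functions [3] and refers to [7, 11] for finite length. General theories offer other routes. Li and Pong [7] apply the KŁ inequality to a semialgebraic augmented Lagrangian, which covers least squares when $\rho>\sqrt2L$. The most economical treatment known to us is that of Themelis and Patrinos [12]. They convert ADMM to Douglas–Rachford splitting and prove descent of an envelope function, for $\rho>L$ when the smooth term is convex. For convergence of the whole sequence they too rely on the nonsmooth KŁ theory.

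The proof below needs no conversion to another algorithm, no subdifferential calculus, and no nonsmooth KŁ theorem. Several of its ingredients are known:

- The decreasing quantity is the envelope of [12], and the range $\rho>L$ is due to that work.
- Its expression as a generalized Moreau envelope appears in Liu and Pong [8]. For least squares it comes from the surrogate functional of Daubechies, Defrise and De Mol [5].
- Restricting the gradient inequality to the support follows Zeng, Lin and Xu [16], who treated thresholding for separable penalties; see also [4].
- Passing such an inequality from a function to its envelope is studied in [15]. The final summation is Łojasiewicz's argument in its discrete form [1, 2].

Our contributions are the following.

(i) We derive descent from a single halving estimate, and use it to give a complete short proof of [13, Theorem 5.11]. Only $\rho>L$, $A^\top b\neq0$ and one accumulation point are required.

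(ii) We prove the linear rate of [13, Theorem 5.12] without the full row rank assumption, and with a threshold for $\zeta$ that depends only on $A$, $b$ and $\rho$.

(iii) We prove finite identification of the signs of $x^k$, and show by an example that the same assertion for the auxiliary variable $y^k$ in [13, Theorem 5.12(i)] is false.

Section 2 fixes notation, and Section 3 proves a gradient inequality for the model. Section 4 rewrites the algorithm, and Section 5 proves convergence. The main proof ends with Theorem 5.3 and uses nothing after it. Section 6 contains the example, and Section 7 concludes.

## 2. Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_i$ for the entries of $x$, and $\partial_i$ for ordinary partial derivatives. Superscripts index sequences of vectors, and $\operatorname{sgn}$ acts entrywise. For an index set $T$, the subvector $x_T$ and the submatrix $A_T$ keep the entries and columns in $T$. Put
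$$
Q=A^\top A,\qquad M=\rho I-Q,\qquad \|v\|_M^2=\langle v,Mv\rangle .
$$

**Throughout, $\rho>L$ and $A^\top b\ne0$.** In particular, $\|\cdot\|_M$ is a norm. Condition (1.2) implies $\rho>L$: it reads $\rho^3+\lambda_{\min}(Q)\rho^2>L^3+2\rho L^2$, and for $\rho\le L$ the left side is at most $2\rho L^2$.

A vector $v$ is a regular subgradient of $f$ at $x$ if $f(z)\ge f(x)+\langle v,z-x\rangle+o(\|z-x\|)$ as $z\to x$. Every such vector lies in the limiting subdifferential $\partial f(x)$. These notions serve only to define stationarity.

We quote one result.

**Fact 2.1 (Łojasiewicz [9]).** *Let $h$ be real analytic near $\bar u\in\mathbb R^d$. There are $C>0$ and $\upsilon\in[\frac12,1)$ such that $|h(u)-h(\bar u)|^{\upsilon}\le C\|\nabla h(u)\|$ for all $u$ near $\bar u$.*

## 3. The analysis of the $\ell_{1/2}/\ell_2$ model

For $x\neq0$ we have $R(x)=\sum_i(|x_i|/\|x\|)^{1/2}$. Since $t^2\le t^{1/2}\le1$ on $[0,1]$, it follows that $1\le R\le n$. As $R(0)=1$ and $R$ is continuous elsewhere, $R$ and $\mathcal H$ are lower semicontinuous. Where $x_i\ne0$,
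$$
\partial_iR(x)=\frac{\operatorname{sgn}x_i}{2|x_i|^{1/2}\|x\|^{1/2}}-\frac{R(x)\,x_i}{2\|x\|^2}. \tag{3.1}
$$
Define $G(x)\in\mathbb R^n$ by $G_i(x)=\partial_i\mathcal H(x)$ if $x_i\ne0$, and $G_i(x)=0$ otherwise. For $u\in\mathbb R^T$, let $\mathcal H_T(u)=\zeta R(u)+\frac12\|A_Tu-b\|^2$.

**Lemma 3.1 (Gradient Inequality).** *Let $x^*\ne0$. There are a neighborhood $U$ of $x^*$ and constants $C>0$, $\upsilon\in[\frac12,1)$ such that every $x\in U$ with $\|G(x)\|\le1$ satisfies*
$$
\operatorname{sgn}x=\operatorname{sgn}x^*,\qquad |\mathcal H(x)-\mathcal H(x^*)|^{\upsilon}\le C\|G(x)\|.
$$

*Proof.* Let $T=\operatorname{supp}x^*$. Near $x^*$, the entries in $T$ keep their signs. If $i\notin T$ and $x_i\neq0$, the first term of (3.1) tends to infinity in modulus as $x\to x^*$, while the second term and $\partial_ig$ stay bounded. So for $U$ small, $\|G(x)\|\le1$ forces $x_i=0$ for all $i\notin T$.

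Consequently $\mathcal H(x)=\mathcal H_T(x_T)$ and $\|G(x)\|=\|\nabla\mathcal H_T(x_T)\|$. No entry of $x_T^*$ vanishes, so $\mathcal H_T$ is real analytic near $x^*_T$, and Fact 2.1 applies. ∎

## 4. Algorithmic scheme

Following [13], split (1.1) as
$$
\min_{x,y}\ \zeta R(x)+g(y)\quad\text{s.t.}\quad x=y, \tag{4.1}
$$
with augmented Lagrangian
$$
\mathcal L_\rho(x,y,\lambda)=\zeta R(x)+g(y)+\langle\lambda,x-y\rangle+\tfrac\rho2\|x-y\|^2.
$$
A *stationary solution* of (4.1) is a triple with $x=y$, $\lambda=\nabla g(y)$ and $-\lambda\in\partial(\zeta R)(x)$. From an arbitrary starting point, ADMM generates $\theta^k=(x^k,y^k,\lambda^k)$ by
$$
\begin{aligned}
x^{k+1}&\in\operatorname*{arg\,min}_x\ \mathcal L_\rho(x,y^k,\lambda^k),\\
y^{k+1}&=\operatorname*{arg\,min}_y\ \mathcal L_\rho(x^{k+1},y,\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\rho(x^{k+1}-y^{k+1}).
\end{aligned}\tag{4.2}
$$
The first subproblem is lower semicontinuous and coercive, and any of its minimizers may be chosen. As in the theorems of [13], the subproblems are solved exactly. Set
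$$
s_k=\|x^{k+1}-y^k\|_M .
$$

**Lemma 4.1 (Proximal Form).** *For $k\ge1$ we have $\lambda^k=\nabla g(y^k)$, and*
$$
x^{k+1}\in\operatorname*{arg\,min}_x\ \Big\{\mathcal H(x)+\tfrac12\|x-y^k\|_M^2\Big\}, \tag{4.3}
$$
$$
\|x^{k+1}-y^{k+1}\|_M\le\tfrac12s_k,\qquad \|y^{k+1}-y^k\|_M\le s_k. \tag{4.4}
$$

*Proof.* For every $k\geq 0$, the optimality condition of the $y$-step is $\nabla g(y^{k+1})=\lambda^k+\rho(x^{k+1}-y^{k+1})=\lambda^{k+1}$. Since $g$ is quadratic with Hessian $Q$,
$$
\mathcal L_\rho(x,y,\nabla g(y))=\mathcal H(x)+\tfrac12\|x-y\|_M^2, \tag{4.5}
$$
which gives (4.3).

For $k\ge1$, the multiplier update now reads $\rho(x^{k+1}-y^{k+1})=Q(y^{k+1}-y^k)$, that is,
$$
x^{k+1}-y^{k+1}=B(x^{k+1}-y^k),\qquad B:=(\rho I+Q)^{-1}Q .
$$
In an orthonormal eigenbasis of $Q$, both $M$ and $B$ are diagonal. The diagonal entries of $B$ are $q/(\rho+q)\in[0,\frac12]$, where $q$ runs over the eigenvalues of $Q$. Hence $B$ and $I-B$ have operator norms at most $\frac12$ and $1$ with respect to $\|\cdot\|_M$. This is (4.4). ∎

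## 5. Convergence analysis

We follow the optimal value in (4.3),
$$
E_k=\mathcal H(x^{k+1})+\tfrac12s_k^2\ \ge 0,\qquad k\ge1 .
$$

### 5.1. Subsequential convergence

**Lemma 5.1 (Sufficient Descent).** *We have $E_k-E_{k+1}\ge\frac38s_k^2$. In particular, $E_k$ converges and $s_k\to0$.*

*Proof.* Use $x^{k+1}$ as a competitor in the problem defining $E_{k+1}$. By (4.4),
$$
E_{k+1}\le\mathcal H(x^{k+1})+\tfrac12\|x^{k+1}-y^{k+1}\|_M^2\le\mathcal H(x^{k+1})+\tfrac18s_k^2=E_k-\tfrac38s_k^2 .\qquad∎
$$

**Theorem 5.2.** *Let $x^*$ be an accumulation point of $\{x^k\}$. Then $E_k\downarrow\mathcal H(x^*)$ and*
$$
\zeta R(x^*)\le\zeta R(z)+\langle\nabla g(x^*),z-x^*\rangle+\tfrac\rho2\|z-x^*\|^2\qquad\text{for all }z. \tag{5.1}
$$
*Any point $x^*$ satisfying (5.1) is nonzero, and $(x^*,x^*,\nabla g(x^*))$ is a stationary solution.*

*Proof.* Let $x^{k_j+1}\to x^*$. Then $y^{k_j}\to x^*$, because $s_k\to0$. Lower semicontinuity and (4.3) give
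$$
\mathcal H(x^*)\le\lim_kE_k\le\mathcal H(z)+\tfrac12\|z-x^*\|_M^2\qquad\text{for all }z.
$$
Taking $z=x^*$ identifies the limit, and (4.5) turns the inequality into (5.1).

By (5.1), $-\nabla g(x^*)$ is a regular subgradient of $\zeta R$ at $x^*$, which gives stationarity. If $x^*=0$, take $z$ on the $i$-th coordinate axis, where $R=1$. Then $0\le-t(A^\top b)_i+\frac\rho2t^2$ for all real $t$ and all $i$, contrary to $A^\top b\ne0$. ∎

### 5.2. Global convergence and convergence rate

Since (1.2) implies $\rho>L$, the next statement contains [13, Theorem 5.11].

**Theorem 5.3.** *Let $\rho>L$ and $b\notin\ker(A^\top)$, and let $\{\theta^k\}$ be generated by (4.2). If $\{x^k\}$ is bounded, or merely has an accumulation point, then*
$$
\sum_{k\ge1}\|\theta^{k+1}-\theta^k\|<\infty,
$$
*and $\theta^k$ converges to a stationary solution $\theta^*=(x^*,x^*,\nabla g(x^*))$ of (4.1).*

*Proof.* Let $x^*$ be an accumulation point. By Theorem 5.2, $x^*\ne0$ and $\Delta_k:=E_k-\mathcal H(x^*)\downarrow0$. Take $U,C,\upsilon$ from Lemma 3.1. Differentiating (4.3) in the nonzero entries of $x^{k+1}$ gives
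$$
\|G(x^{k+1})\|\le\|M(x^{k+1}-y^k)\|\le\sqrt\rho\,s_k . \tag{5.2}
$$
Choose $r>0$ with $\{x:\|x-x^*\|_M\le2r\}\subset U$. Then choose $K\ge1$ with $s_k\le\min\{1,r,\rho^{-1/2}\}$ for all $k\ge K$.

Suppose that $k\ge K$ and $\|y^k-x^*\|_M\le r$. Then Lemma 3.1 applies to $x^{k+1}$. Since $t\mapsto t^\upsilon$ is subadditive and $2\upsilon\ge1$,
$$
\Delta_k^{\upsilon}\le|\mathcal H(x^{k+1})-\mathcal H(x^*)|^{\upsilon}+s_k^{2\upsilon}\le C_1s_k,\qquad C_1:=C\sqrt\rho+1 . \tag{5.3}
$$
For all $j\geq1$ put $\varphi_j=\frac{8C_1}{3(1-\upsilon)}\Delta_j^{1-\upsilon}$. If $\Delta_k>0$, concavity of $t^{1-\upsilon}$, Lemma 5.1 and (5.3) give
$$
\varphi_k-\varphi_{k+1}\ \ge\ \frac{8C_1}{3}\,\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^{\upsilon}}\ \ge\ s_k . \tag{5.4}
$$
If $\Delta_k=0$, then $\varphi_k-\varphi_{k+1}=s_k=0$ by Lemma 5.1.

Now let $V_k=\|y^k-x^*\|_M+\varphi_k$. By (4.4) and (5.4), $V_{k+1}\le V_k$ whenever $k\ge K$ and $V_k\le r$. A subsequence of $V_k$ tends to $0$, so there is $k_0\ge K$ with $V_k\le r$ for all $k\ge k_0$. Summing (5.4) yields $\sum_{j\ge k}s_j\le\varphi_k$ for these $k$.

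Finally, for $j\ge2$, Lemma 4.1 gives
$$
\|y^{j+1}-y^j\|_M\le s_j,\qquad \|x^{j+1}-x^j\|_M\le s_j+\tfrac12s_{j-1},\qquad \lambda^{j+1}-\lambda^j=Q(y^{j+1}-y^j).
$$
Hence, for some constant $C_2$,
$$
\sum_{j>k}\|\theta^{j+1}-\theta^j\|\le C_2\,\varphi_k\qquad(k\ge k_0). \tag{5.5}
$$
So $\theta^k$ has finite length and converges. Since $s_k\to0$ and $\lambda^k=\nabla g(y^k)$, the limit is $(x^*,x^*,\nabla g(x^*))$. It is stationary by Theorem 5.2. ∎

We turn to the rate. The limit $x^*$ depends on $\zeta$, so a smallness condition on $\zeta$ should not be expressed through the entries of $x^*$. The next lemma supplies a uniform threshold.

**Lemma 5.4.** *There is $\bar\zeta>0$, depending only on $A$, $b$ and $\rho$, with the following property. If $0<\zeta<\bar\zeta$, $x^*$ satisfies (5.1), and $A_T^\top A_T\succ0$ for $T=\operatorname{supp}x^*$, then $\nabla^2\mathcal H_T(x_T^*)\succ0$.*

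*Proof.* Otherwise there are counterexamples $u^j$ with parameters $\zeta_j\to0$. After passing to a subsequence, they have a common support $T$. Taking $z=u^j-\nabla g(u^j)/\rho$ in (5.1) gives
$$
\|\nabla g(u^j)\|^2\le2\rho n\zeta_j\to0 .
$$
Since $A_T^\top A_T$ is invertible, $u^j$ converges to a point $\bar u$ supported in $T$, with $\nabla g(\bar u)=0$. Here $\bar u\ne0$ because $A^\top b\ne0$.

Put $v^j=u^j-\bar u$, so that $\nabla g(u^j)=Qv^j$. The right side of (5.1) is minimal at $z=u^j$, and differentiating it there gives
$$
(Qv^j)_i=-\zeta_j\,\partial_iR(u^j),\qquad i\in T. \tag{5.6}
$$
Along $u^j$, the only unbounded terms in (3.1) are the first terms for indices with $\bar u_i=0$. Each of these has the sign of $u_i^j=v_i^j$. Therefore, for a constant $c$,
$$
\|Av^j\|^2=-\zeta_j\sum_{i\in T}v_i^j\,\partial_iR(u^j)\le c\,\zeta_j\|v^j\|.
$$
As $A_T$ is injective, $\|v^j\|=O(\zeta_j)$. Now (5.6) shows that $\partial_iR(u^j)$ is bounded for each $i\in T$, so $\bar u_i\ne0$ by (3.1). Thus $R$, as a function on $\mathbb R^T$, is smooth near $\bar u_T$. The Hessians $A_T^\top A_T+\zeta_j\nabla^2R(u^j_T)$ then converge to $A_T^\top A_T\succ0$, a contradiction. ∎

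**Theorem 5.5.** *Under the assumptions of Theorem 5.3, let $T=\operatorname{supp}x^*$.*

*(i) For all large $k$, $\operatorname{sgn}x^k=\operatorname{sgn}x^*$ and $\operatorname{sgn}y^k_T=\operatorname{sgn}x^*_T$.*

*(ii) If $A_T^\top A_T\succ0$ and $0<\zeta<\bar\zeta$, there are $\kappa>0$ and $\varrho\in(0,1)$ such that $\|\theta^k-\theta^*\|\le\kappa\varrho^k$ for all $k$.*

*Proof.* (i) The first claim follows from Lemma 3.1 and (5.2). The second follows from $y^k\to x^*$.

(ii) We have $\nabla\mathcal H_T(x_T^*)=0$ by (5.1), and the Hessian there is invertible by Lemma 5.4. Taylor's formula gives constants $c,c'$ such that, near $x_T^*$,
$$
|\mathcal H_T(u)-\mathcal H_T(x_T^*)|\le c\|u-x_T^*\|^2\le c'\|\nabla\mathcal H_T(u)\|^2 .
$$
So we may take $\upsilon=\frac12$ in Lemma 3.1 and in the proof of Theorem 5.3. For $k\ge k_0$, Lemma 5.1 and (5.3) then give
$$
\Delta_{k+1}\le\varrho^2\Delta_k,\qquad \varrho:=\Big(1-\frac{3}{8C_1^2}\Big)^{1/2}\in(0,1).
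$$
By (5.5), $\|\theta^{k+1}-\theta^*\|\le C_2\varphi_k=O(\Delta_k^{1/2})=O(\varrho^k)$. ∎

## 6. A numerical example

Theorem 5.12(i) of [13] also asserts that $y^k$ eventually has the same support as $x^*$. The following exact trajectory shows that this can fail.

Take $A=(1\ \ 1)$, $b=1$, $\rho=10/3$ and any $\zeta>0$. Then $A$ has full row rank, $L=2$, and (1.2) holds because $1000/27>104/3$. For small $\varepsilon>0$, put $t_k=\varepsilon4^{-k}$ and
$$
x^k=(1-8t_k,\ 0),\qquad y^k=(1+t_k,\ 9t_k),\qquad \lambda^k=(10t_k,\ 10t_k).
$$
Substitution gives $\nabla g(y^{k+1})=\lambda^{k+1}=\lambda^k+\rho(x^{k+1}-y^{k+1})$, which verifies the last two steps of (4.2).

The first step minimizes $\zeta R(x)+\frac\rho2\|x-w\|^2$, where $w=y^k-\lambda^k/\rho=(1-2t_k,\,6t_k)$. Comparison with $(w_1,0)$, where $R=1$, shows that every minimizer satisfies $\|x-w\|\le6t_k$. If $x_2\ne0$, then $\zeta\,\partial_2R(x)=\rho(w_2-x_2)$. By (3.1), this is impossible for every $k$ once $\varepsilon$ is small. So $x_2=0$, and the unique minimizer is $(w_1,0)=x^{k+1}$.

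The trajectory is bounded and $x^*=(1,0)$, yet $y_2^k>0$ for every $k$.

## 7. Conclusions

In the norm induced by $\rho I-A^\top A$, ADMM for the $\ell_{1/2}/\ell_2$ model is a relaxed proximal point method. The halving estimate gives descent, and the infinite slope of the square root reduces the objective locally to an analytic function on a fixed support. Łojasiewicz's classical inequality then gives finite length. For small $\zeta$ and linearly independent active columns, Taylor's formula improves this to a linear rate. These results concern the exact iteration (4.2); the effect of solving the $x$-subproblem approximately is not addressed here.
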